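# Iterative Gaussianization with Random Rotations Recovers the Data Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Gaussianization builds a normalizing flow one layer at a time, by rotating the data at random and making each coordinate normal. It is used as a density estimator, yet for general data its guarantees give only weak convergence of the latent distribution. We prove that the densities converge. In every dimension, and for every data density of finite KL divergence from the Gaussian, the model density converges to the data density in total variation, outside a set of depths of logarithmic density zero. No smoothness, positivity, compact support or small initial loss is needed. The result also covers approximate layers that remove only a fixed fraction of the marginal loss. The proof shows that the flow distorts space too slowly to hide the remaining error at fine scales.

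## 1 INTRODUCTION

Normalizing flows are valued because they assign a density to each point. Iterative Gaussianization (Chen and Gopinath, 2001) is one of the oldest such models. Its version with random rotations (Pitié et al., 2007; Laparra et al., 2011) needs only one-dimensional density estimates. The Gaussianization flows of Meng et al. (2020) are a trainable form of this procedure, and are initialized by it.

The existing guarantees say little about the density. Chen and Gopinath (2001) and Meng et al. (2020) choose the rotations greedily and prove that the latent distribution converges weakly. For random rotations, weak convergence goes back to Pitié et al. (2007) and Bonnotte (2013). Cozzi and Santambrogio (2024) obtain Wasserstein convergence for the continuous-time limit. Laparra et al. (2011) assert that the KL divergence tends to zero, but their argument shows only that it decreases and that the Gaussian is the sole fixed point. Draxler et al. (2023) point out that weak convergence does not give convergence of densities, and they study the KL divergence for Gaussian data. Thurin et al. (2026) prove sliced Wasserstein rates, also for Gaussian data. They identify control of the density along the iteration as the obstacle to going further.

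We overcome this obstacle for all data of finite KL divergence. If $q_t$ is the model after $t$ layers and $p$ is the data density, then
$$\frac1{\log N}\sum_{t=1}^N\frac1t\,\mathbb E\|q_t-p\|_1\longrightarrow0 .$$
To our knowledge, this is the first proof that the procedure recovers a general density. The rotations are independent of the data, each layer is fitted once, and no noise is added.

## 2 BACKGROUND

### 2.1 Density Estimation with Gaussianization Layers

Let $D\ge2$. Write $\gamma$ and $\gamma_1$ for the standard normal densities on $\mathbb R^D$ and $\mathbb R$, and $\Phi$ for the normal CDF. For a density $\mu$ and a unit vector $\theta$, let $\mu^\theta$ be the marginal of $\mu$ along $\theta$.

Start from $p_0=p$. At step $t$, each marginal $p_t^\theta$ has a fitted density $\pi_t^\theta$, a measurable function of $\theta$ and the past. Let $\psi_\theta$ be the CDF of $\pi^\theta_t$ followed by $\Phi^{-1}$. Draw a fresh Haar orthonormal basis $\theta_1,\dots,\theta_D$ and set
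$$\Psi_t(y)=\sum_i\theta_i\,\psi_{\theta_i}(\theta_i\cdot y),\qquad p_{t+1}=(\Psi_t)_\#p_t .$$
This is the usual alternation of rotations and marginal maps, written in a fixed frame. With $\mathbf T_t=\Psi_{t-1}\circ\dots\circ\Psi_0$, the model density is $q_t=(\gamma\circ\mathbf T_t)|\det\nabla\mathbf T_t|$.

Up to null sets, each layer maps the set where its Jacobian is positive bijectively onto $\mathbb R^D$. Under condition (2) below, this set carries $p_t$. Hence
$$\|q_t-p\|_1=\|p_t-\gamma\|_1. \tag{1}$$

### 2.2 Iterative Gaussianization

Exact iterative Gaussianization takes $\pi^\theta_t=p^\theta_t$. We assume only that
$$D_{\rm KL}(p_t^\theta\|\pi_t^\theta)\le(1-c_0)D_{\rm KL}(p_t^\theta\|\gamma_1)+\epsilon_t \tag{2}$$
for constants $c_0\in(0,1]$ and $\epsilon_t\geq0$ with $\sum_t\epsilon_t<\infty$. This includes the logistic mixture layers of Meng et al. (2020) whenever they are fitted to this accuracy.

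By the change of variables formula, $H_t=D_{\rm KL}(p_t\|\gamma)$ satisfies
$$H_t-H_{t+1}=\sum_i\big[D_{\rm KL}(p_t^{\theta_i}\|\gamma_1)-D_{\rm KL}(p_t^{\theta_i}\|\pi_t^{\theta_i})\big].$$
Let $J_{t,\theta}=D_{\rm KL}(p_t^\theta\|\gamma_1)+\epsilon_t$, and let $J_t=\mathbb E_\theta J_{t,\theta}$ be its average over the sphere. If $H_0<\infty$, then $H_t$ and $J_{t,\theta}$ are uniformly bounded, and
$$\mathbb E\sum_tJ_t<\infty. \tag{3}$$

Small marginal losses do not force the density to be close to $\gamma$. The density proportional to $\gamma(y)(1+\sin M|y|^2)$ has marginals $\gamma_1\cdot(1+O(M^{-(D-1)/2}))$, yet it stays far from $\gamma$ in $L^1$ as $M\to\infty$. We must rule out that the iteration stirs the data into such a pattern.

## 3 METHOD

### 3.1 Matching Length Scales with Depths

A perturbation at length scale $r$ loses a fraction of about $r^{D-1}$ of its energy per layer. After $t$ layers, the procedure therefore resolves the scale $t^{-1/(D-1)}$. An error can survive only if it is pushed to fine scales at least this fast. As in Crippa and De Lellis (2008), we limit such mixing by bounding the distortion along a typical trajectory.

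### 3.2 Bounding the Distortion

From (3) alone, the logarithm of the distortion is at most of order $\sqrt t$. We need $o(\log t)$.

The gain comes from the fact that the mean displacement of a layer is a gradient. A gradient is determined by its divergence, and the divergence is what changes the density. At each scale, the displacements therefore telescope up to quadratic errors. We combine the scales by summation by parts, in the spirit of Young (1936). The outcome, Lemma 8, divides the layers into epochs of bounded distortion. If $\delta^2$ is the remaining sum in (3), then controlling $n$ dyadic scales takes only $O(1+n\delta^2)$ epochs on average, however large the depth.

### 3.3 Iterative Gaussianization Recovers the Density

**Theorem 1.** *Let $D\ge2$ and $D_{\rm KL}(p\|\gamma)<\infty$. If the rotations are independent and Haar distributed, and the layers satisfy (2), then*
$$\lim_{N\to\infty}\frac1{\log N}\sum_{t=1}^N\frac1t\,\mathbb E\|q_t-p\|_1=0 .$$

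**Corollary 1.** *There is a deterministic set $\mathcal T$ of depths, of logarithmic density one, such that the following hold.*

1. *$\mathbb E\|q_t-p\|_1\to0$ along $\mathcal T$. In particular, $\liminf_t\|q_t-p\|_1=0$ almost surely.*
2. *If $\alpha_t\to0$ slowly enough, then $\mathbb E\,D_{\rm KL}(p\,\|\,(1-\alpha_t)q_t+\alpha_t\gamma)\to0$ along $\mathcal T$.*

*Moreover, the mixture of $q_1,\dots,q_N$ with weights proportional to $1/t$ converges to $p$ in expected $L^1$ distance, with no exceptional $N$.*

All proofs are in Appendix A.

## 4 CONCLUSION

Random rotations and one-dimensional fits suffice to recover any density of finite KL divergence from the Gaussian. The theorem concerns the population iteration and gives no rate. We have not removed the exceptional set of depths. Nor have we proved that the KL divergence tends to zero without the vanishing Gaussian component in Corollary 1.

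## A PROOFS

We identify densities with measures, and put
$$r_m=2^{-m},\qquad\tau_m=2^{(D-1)m},\qquad K=D+1,\qquad\alpha=D/2+1/4 .$$
Let $\mathcal P$ be the space of polynomial gradient fields of degree at most $K$.

A radius $\rho\ge1$ is fixed until the last step. Constants in $C$, $\lesssim$ and $O(\cdot)$ may depend on $D,\rho,c_0,H_0$ and $\sum\epsilon_t$. Three small constants $\eta_0,\eta,\varepsilon_*$ are chosen in this order. Bounds in terms of $J$ may depend on $\eta$. The pointwise bounds that require $\eta$ to be small do not.

In A.1–A.3 we fix $t$ and write $\mu=p_t$, $h=\mu-\gamma$, $J_\theta=J_{t,\theta}$, $J=J_t$ and $\hat J=\sum_iJ_{\theta_i}$.

### A.1 Layers are Small Gradient Steps off a Small Set

**Lemma 1.** *For each $\theta$:*

1. *$h^\theta=g_\theta+b_\theta$, where $|g_\theta|\le\gamma_1$, $0\le b_\theta\le\mu^\theta$ and $\int g_\theta^2/\gamma_1+\int b_\theta\lesssim J_\theta$.*
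2. *There are a set $E_\theta$ and a Lipschitz function $u_\theta$ with $|u_\theta|+|u_\theta'|\le\eta$ and $\mu^\theta(E_\theta)+\|u_\theta\|^2_{H^1(\gamma_1)}\lesssim J_\theta$. Off $E_\theta$, we have $\psi_\theta(s)=s+u_\theta(s)$ and $\mu^\theta\le2\gamma_1$.*

*Proof.* For (1), take $b_\theta=h^\theta\mathbf 1\{\mu^\theta>2\gamma_1\}$ and use $x\log x-x+1\gtrsim\min\{(x-1)^2,|x-1|\}$. It follows that
$$\int U\mu^\theta\lesssim\int U\gamma_1+J_\theta\qquad\text{whenever }0\le U\lesssim1. \tag{4}$$

For (2), we use a Calderón–Zygmund decomposition. Let $f$ be the density of $\Phi_\#\pi^\theta$ on $(0,1)$. Condition (2) and the triangle inequality for the Hellinger distance give $\int(\sqrt f-1)^2\lesssim J_\theta$.

Fix $\eta'\ll\eta$. Select the maximal dyadic intervals having a half on which the mean of $f$ is outside $[1-\eta',1+\eta']$. Replace $f$ by its mean on each selected interval, and call the result $\tilde f$. Then $|\tilde f-1|\le\eta'$. By Jensen's inequality, the total length of these intervals and $\|\tilde f-1\|_2^2$ are both $O(J_\theta)$.

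The primitive $\tilde F$ of $\tilde f$ agrees with that of $f$ off the selected intervals. Set $s+u_\theta(s)=\Phi^{-1}(\tilde F(w))$ with $w=\Phi(s)$, and let
$$k(w)=\frac{|\tilde F(w)-w|}{\min(w,1-w)}\le\eta' .$$
The function $I=\gamma_1\circ\Phi^{-1}$ is concave and positive. Thus $I(w)\gtrsim\min(w,1-w)$ and $|I'|/I\le1/\min(w,1-w)$. Since $1+u_\theta'=\tilde f\,I(w)/I(\tilde F(w))$, we get $|u_\theta|+|u'_\theta|\lesssim k+|\tilde f-1|$. Hardy's inequality gives $\|k\|_2\lesssim\|\tilde f-1\|_2$.

Finally, let $E_\theta$ be the union of $\{\mu^\theta>2\gamma_1\}$ and the preimages of the selected intervals, and apply (4). ∎

Define the gradient fields
$$v(y)=\sum_i\theta_iu_{\theta_i}(\theta_i\cdot y),\qquad\bar v(y)=D\,\mathbb E_\theta\,\theta u_\theta(\theta\cdot y),$$
and the function $V(y)=\mathbb E_\theta u_\theta'(\theta\cdot y)^2$. A bar always denotes the mean over the current rotation.

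The step is *bad* at $x$ if $\theta_i\cdot x\in E_{\theta_i}$ for some $i$, and *good* otherwise. The map $\mathrm{id}+v$ is a bi-Lipschitz bijection that agrees with $\Psi_t$ at good points. Therefore
$$p_{t+1}=(\mathrm{id}+v)_\#(\mu+\varpi),\qquad|\varpi|(\mathbb R^D)\lesssim\hat J, \tag{5}$$
for a signed measure $\varpi$.

### A.2 Marginal Losses Control Every Scale

We use two forms of the Fourier slice theorem. First, for any weight $W\geq0$,
$$\int|\hat f(\xi)|^2W(|\xi|)\,|\xi|^{1-D}d\xi=c_D\,\mathbb E_\theta\int|\widehat{f^\theta}(s)|^2W(|s|)\,ds. \tag{6}$$
Second, let $f(y)=\mathbb E_\theta U_\theta(\theta\cdot y)$ have Littlewood–Paley pieces $f_0,f_1,\dots$. For $k\in\{0,1\}$ and every $l$,
$$\|f_0\|_{C^l}^2+\sum_{i\ge1}4^{ki}\tau_i\|f_i\|_2^2\lesssim_l\mathbb E_\theta\|U_\theta\|_{H^k(\mathbb R)}^2. \tag{7}$$

Let $m\ge1$ and $r=r_m$. For a field $f$, put $f_{x,m}(z)=r^{-1}f(x+rz)$ on $B(0,16)$. Define
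$$\nu_m(x)=\mathrm{dist}_{L^\infty}(v_{x,m},\mathcal P),\quad\sigma_m(x)=\mathrm{dist}_{L^\infty}(\bar v_{x,m},\mathcal P),\quad\tilde\sigma_m(x)=\mathrm{dist}_{H^\alpha}(\bar v_{x,m},\mathcal P).$$
Then $\sigma_m\lesssim\min(\tilde\sigma_m,1)$. For the measure $\lambda$ of the next lemma, define
$$s_m(x)=\sup_{\|\phi\|_{C^{D+3}}\le1}\Big|\int\phi(z)h(x+rz)dz\Big|,\qquad a_m(x)=\sup_{\|\phi\|_{H^\alpha}\le1}\Big|\int\phi(z)(h-\lambda)(x+rz)dz\Big|,$$
where $\phi$ is supported in $B(0,16)$. A star denotes the supremum over $B(x,r_m)$.

**Lemma 2.** *There are a measure $0\le\lambda\le\mu$ of mass $O(J)$ and functions $g_m,b_m$ with $s_m\le g_m+\tau_mb_m$ such that, on $B(0,\rho+1)$,*
$$\sum_m\tau_m\|\tilde\sigma_m^*\|_2^2+\sum_m\tau_m^{-1}\|g_m^*\|_2^2+\sup_m\|b_m^*\|_1\lesssim J,\qquad\|a_m^*\|_2^2\lesssim m\tau_mJ .$$
*Also, $\sum_m\int_{B(0,\rho)}\nu_m^2\mathbf 1_{\rm good}\,\mu\lesssim\hat J$.*

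*Proof.* **The fields.** This part is an estimate of the type of Dorronsoro (1985). Cut off $u_\theta$ outside $[-\rho-20,\rho+20]$, and let $f_i$ be the pieces of the resulting gradient field $\bar v$. For $i\le m$, subtract the Taylor polynomial of $f_i$, which lies in $\mathcal P$. The contribution of $f_i$ to $\|\tilde\sigma_m^*\|_2$ is then at most
$$C\,2^m\min\{2^{-(K+1)(m-i)},2^{\alpha(i-m)}\}\|f_i\|_2 ,$$
with a local norm when $i=0$. Since $\alpha<(D+1)/2<K+1$, (7) and Young's convolution inequality give the bound on $\tilde\sigma_m$.

Now apply the same computation to $u_\theta$ on the line, with affine approximants and $\alpha=3/4$. This gives the bound on $\nu_m$, because $\mu^\theta\le1$ off $E_\theta$.

**Smooth tests.** Let $a_m[f]$ be $a_m$ with $f$ in place of $h-\lambda$. Summing test functions centered on a lattice of spacing $r$, and using duality, gives the localization bound
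$$\|a_m[f]^*\|_2^2\lesssim\int|\hat f|^2(1+r|\xi|)^{-2\alpha}d\xi. \tag{8}$$
By Radon inversion, $\int\phi h=c\,\mathbb E_\theta\int h^\theta\,|\partial|^{D-1}\phi^\theta$. Split $h^\theta=g_\theta+b_\theta$.

The first part is a pairing with the distribution whose Fourier transform at $s\theta$ is $\hat g_\theta(s)$. Its contribution $g_m$ is bounded by (6), (8) and $\sum_m\tau_m^{-1}(1+r_m|\xi|)^{-2\alpha}\lesssim|\xi|^{1-D}$. The second part is at most $\tau_mb_m$, where
$$b_m(x)=C\,\mathbb E_\theta\int b_\theta(s)\,r^{-1}(1+|s-\theta\cdot x|/r)^{-2}ds .$$
Fubini's theorem bounds $\|b_m^*\|_1$.

**Rough tests.** Here we use the positivity of $\mu$. Let $F_{x,w}(\theta)$ be the mean of $\mu^\theta$ on $[\theta\cdot x-w,\theta\cdot x+w]$. Let $O_x$ be the open set of directions where $\sup_wF_{x,w}>2$, and let $\beta(x)$ be its normalized measure. The weak maximal inequality for $b_\theta$ and (4) give $\int\beta\mu\lesssim J$. Let $\lambda$ be the restriction of $\mu$ to $\{\beta\ge1/2\}$.

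We claim that if $\beta(x)<1/2$, then
$$\mathbb E_\theta[F_{x,r}\mathbf 1_{O_x}]\lesssim\beta(x)\log(2/r). \tag{9}$$
By Vitali's lemma, there are disjoint caps $Q\subset O_x$, each touching the complement of $O_x$, such that the caps $5Q$ cover $O_x$. Let $Q$ have radius $a$ and touch $\theta_0\notin O_x$. For a point $y$, put $w=r+6a|y-x|$.

The set of $\theta\in5Q$ with $|\theta\cdot(y-x)|\le r$ has measure $O(a^{D-1}r/w)$. It is empty unless $|\theta_0\cdot(y-x)|\le w$. Since $\theta_0\notin O_x$, the points satisfying this with $w\in[W,2W]$ have mass $O(\min(W,1))$. Summing over dyadic $W\ge r$ gives $\int_{5Q}F_{x,r}\lesssim a^{D-1}\log(2/r)$. Summing over $Q$ proves (9).

Let $k_r$ be the uniform density on $[-r/2,r/2]$, and let $f_\theta=(\mu-\lambda)^\theta*k_r$. If $|s-\theta\cdot x|\le r/2$, then $f_\theta(s)\le2F_{x,r}(\theta)$. Hence (9) gives
$$\mathbb E_\theta\int f_\theta^2\mathbf 1\{f_\theta>4\}\le2\int\mathbb E_\theta[F_{x,r}\mathbf 1_{O_x}]\,d(\mu-\lambda)\lesssim J\log(2/r).$$
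Where $f_\theta\le4$, we have $|f_\theta-\gamma_1*k_r|^2\lesssim|g_\theta*k_r|^2+(b_\theta+\lambda^\theta)*k_r$. Taking $r=2^{-i}$ and using (6), we obtain
$$\int_{|\xi|\le2^i}|\widehat{h-\lambda}|^2|\xi|^{1-D}d\xi\lesssim iJ\qquad(i\geq1).$$
Since $2\alpha>D-1$, (8) now gives the bound on $a_m$. ∎

Call $x$ *$m$-dense* if $\mu(B(x,8r_m))>100^Dr_m^D$, and *$m$-sparse* otherwise. Every point is $m$-sparse for $m\le3$. Put
$$L(x)=|v(x)|+\sup_{0<|z|\le16}\frac{|v(x+z)-v(x)|}{|z|},\qquad V_m(x)=r_m^{-D}\int_{B(x,8r_m)}V .$$
Then $\nu_m\lesssim L\lesssim\eta$ for $m\geq1$.

We collect the errors in two groups. For $m\ge1$,
$$d_m=\nu_m^2\mathbf 1_{\rm good}+\mathbf 1_{\rm sparse}(\tau_m\sigma_m^2+g_m^2/\tau_m),$$
$$e_m=\mathbf 1_{\rm bad}+L^2+V_m+\sigma_m\mathbf 1_{\rm dense}+\mathbf 1_{\rm sparse}\big(a_m\tilde\sigma_m+b_m+r_m^{-D}(\lambda+|\varpi|)(B(x,8r_m))\big).$$
For $m=0$, set $\nu_0=L+\hat J^{1/2}$, $\sigma_0=s_0=g_0=J^{1/2}$, $b_0=0$ and $d_0=e_0=\nu_0^2+J+\mathbf 1_{\rm bad}$.

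**Lemma 3.** *For every $n\geq0$, the mean over the rotation of $\int_{B(0,\rho)}\sum_{m\le n}\big((n+1)d_m+e_m\big)\,\mu$ is $O((n+1)J)$.*

*Proof.* Each of $\mathbf 1_{\rm bad}$, $L^2$ and $V_m$ has mean integral $O(J)$. This follows from Lemma 1, (4) and the $L^2$ maximal inequality on the line.

For $f\ge0$, Fubini's theorem gives $\int_{\rm sparse}f\mu\lesssim\int f^*dx$. Lemma 2 and (5) then handle the sparse terms and $\nu_m$. In particular, Cauchy–Schwarz gives $\sum_{m\le n}\|a_m^*\|_2\|\tilde\sigma_m^*\|_2\lesssim nJ$.

For the dense term, let $M(x)=r_m^{-D}\mu(B(x,9r_m))$. Then $M\le20^D+Ca_m+r_m^{-D}\lambda(B(x,9r_m))$. Hence
$$\int_{\rm dense}\sigma_m\mu\lesssim\int_{M>100^D}\sigma_m^*M\,dx\lesssim\|\tilde\sigma_m^*\|_2\|a_m\|_2+J,$$
and this also sums to $O(nJ)$. ∎

### A.3 The Mean Displacement is Read from the Density

For a holomorphic map $Y$ on the complex ball of radius $4r_m$, let $\|Y\|_m$ be the $H^{D+2}$ norm of $r_m^{-1}Y(r_m\,\cdot)$ on the complex ball of radius 4. This is a Hilbert algebra norm that controls the $C^1$ norm. On $\mathcal P$ it is equivalent to $r_m^{-1}\sup_{B(0,r_m)}|Y|$.

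**Lemma 4.** *For $x\in B(0,\rho)$ and $m\ge0$, there are a linear map $\ell^x_m$ from continuous gradient fields to $\mathcal P$, in the variable $z=y-x$, and a smooth $\mathcal P$-valued function $\phi_m^x$, with the following properties. Put $\ell^x_{-1}=0$.*

1. *$\ell_m^x$ reproduces $\mathcal P$, and $\|\ell_m^xf\|_m\lesssim r_m^{-1}\sup_{B(x,r_m)}|f|$.*
2. *$(\ell_m^x-\ell_{m-1}^x)f=\int\nabla\phi_m^x(z)f(x+z)\gamma(x+z)\,dz$, where $f$ is bounded if $m=0$.*
3. *For $m\ge1$, $\phi^x_m$ is supported in $B(0,2r_m)$. With values normed by $\|\cdot\|_m$, the function $r_m^D\phi^x_m(r_m\,\cdot)$ is bounded and Lipschitz in $x$ in every $C^k$, uniformly in $m$. The measure $\phi_m^x(z)\gamma(x+z)dz$ annihilates polynomials of degree at most $K+1$.*

*Proof.* Let $\mathcal L=\Delta-y\cdot\nabla$, and let $k_s(x,\cdot)$ be the density of $\mathcal N(e^{-s}x,(1-e^{-2s})I)$. For $1\le|\beta|\le K+1$, put
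$$\Gamma^\beta=\int_0^\infty\partial_x^\beta k_s\,ds=(-\partial_y)^\beta N_{|\beta|},\qquad N_l=\int_0^\infty e^{-ls}k_s\,ds .$$
Since $k_s$ is the kernel of $e^{s\mathcal L}$, we have $\partial^\beta P(x)=\langle\Gamma^\beta,-\mathcal LP\rangle$. Assemble these into a $\mathcal P$-valued distribution $\Gamma$, so that $\langle\Gamma,-\mathcal LP\rangle$ is the Taylor polynomial of $\nabla P$ of degree $K$ at $x$. In particular, $\mathcal L^*\Gamma$ is supported at $x$.

Integrating the Gaussian kernel shows that, for $|\beta'|\ge1$ and $|z|\le4$, the function $\partial_z^{\beta'}N_l(x,x+z)$ and its $x$-gradient are $O(|z|^{2-D-|\beta'|})$.

Take $\chi\in C_c^\infty(B(0,1))$ equal to 1 near 0. Take $\zeta_\beta\in C_c^\infty(B(0,1))$ dual to the monomials of degree at most $K+1$. With $r=r_m$, set
$$\Gamma_m=(1-\chi(z/r))\Gamma+\sum_{|\beta|\le K+1}\big\langle\Gamma,\chi(z/r)(z/r)^\beta\big\rangle\,r^{-D}\zeta_\beta(z/r).$$
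Then $\Gamma_m$ is smooth and equals $\Gamma$ outside $B(x,r)$. The difference $\Gamma-\Gamma_m$ annihilates polynomials of degree at most $K+1$.

The coefficients in the sum, and their $x$-derivatives, are bounded in $\|\cdot\|_m$. To see this, integrate by parts until one derivative remains on $N_l$, and use the kernel bound.

Define $\ell_m^x\nabla P=\langle-\mathcal L^*\Gamma_m,P\rangle$ and $\phi_m^x=(\Gamma_m-\Gamma_{m-1})/\gamma$, with $\Gamma_{-1}=0$. The function $\mathcal L^*\Gamma_m$ is supported in $B(x,r)$, has integral zero, and is $O(r^{-D-2})$. Since $\mathcal L$ does not raise degrees, (1) follows. Integration by parts gives (2), and the bounds above give (3). ∎

The function $\phi_0^x$ does not have compact support, so level 0 sees the Gaussian tails. The next lemma controls them.

**Lemma 5.** *Let $W_{\kappa,b}(y)=\exp(-\kappa|y|^2/2+\sqrt\kappa\,b\cdot y)$, where $0<\kappa\le4$ and $b$ lies in a bounded subset of $\mathbb C^D$. If $|U_\theta|\lesssim1$ and $\|U_\theta\|_{H^1(\gamma_1)}^2\lesssim J_\theta$, then*
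$$\mathbb E_\theta\Big|\int U_\theta(\theta\cdot y)W_{\kappa,b}(y)h(y)\,dy\Big|\lesssim\kappa^{-1/4}J .$$
*The same bound holds for each derivative of $W_{\kappa,b}$ in $b$.*

*Proof.* The last claim follows from the first by Cauchy's formula.

**A multiplier bound for $D=2$.** Let $\|f\|^2$ be the mean over $\theta$ of the squared norm of $f^\theta$ in the dual of $H^1(\gamma_1)$. We use the transform of Bargmann (1961):
$$\int e^{w\cdot y-w\cdot w/2}f(y)\,dy=\sum_{j,k}c_{jk}w_+^jw_-^k,\qquad w_\pm=w_1\pm iw_2 .$$
Put $N=j+k+1$, $l=j-k$ and $x_{jk}=c_{jk}\sqrt{(N-1)!/N}$. Hermite expansion gives $\|f\|^2=\sum|x_{jk}|^2$. Multiplication by $y_1\pm iy_2$ acts as $w_\pm+2\partial_{w_\mp}$.

Take $f\in C_c^\infty$ and write $x=x_{jk}$, $x'=x_{j+1,k+1}$. Then
$$\mathrm{Re}\langle|y|^2f,f\rangle=\sum\big[2N|x|^2+(2N-l^2/N)\,\mathrm{Re}\,x\overline{x'}\big]+O(\|f\|^2)\ge Q-C\|f\|^2,$$
where
$$Q=\sum\big[(N-l^2/2N)|x+x'|^2+(l^2/N)|x|^2\big].$$
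The $(j+1,k)$ coordinate of $(y_1+iy_2)f$ is $\sqrt N(x+x')-lx'/\sqrt N+O(|x|+|x'|)$. Its $(0,k)$ coordinate is $O(\sqrt{k+1}\,|x_{0,k+1}|)$. The factor $y_1-iy_2$ is symmetric. Hence $\|y_1f\|^2+\|y_2f\|^2\lesssim Q+\|f\|^2$.

For $f_s=\exp(s(-\kappa|y|^2/2+\sqrt\kappa\,b\cdot y))f$, these bounds give $\frac d{ds}\|f_s\|^2\lesssim(\kappa+|b|^2)\|f_s\|^2$. Therefore
$$\|W_{\kappa,b}f\|\lesssim\|f\|. \tag{10}$$
By mollification, this extends to compactly supported $f\in L^1$.

**Truncation for $D=2$.** The lemma is trivial if $J=0$ or $J\ge1-\Phi(1)$. Otherwise, define $S>1$ by $1-\Phi(S)=J$.

A point with $|y|>s\ge1$ satisfies $\theta\cdot y>s-1/s$ for a fraction $\gtrsim1/s$ of the directions. So (4) gives
$$\mu(|y|>s)\lesssim e^{-s^2/2}+sJ\lesssim e^{-s^2/2}\qquad(1\le s\le S).$$
Let $h'$ and $h''$ be the restrictions of $h$ to $|y|\le S$ and $|y|>S$. Then $\|h''\|_1\lesssim e^{-S^2/2}\asymp SJ$, and
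$$(h')^\theta=(g_\theta+b_\theta-(h'')^\theta)\mathbf 1_{[-S,S]} .$$
The first term has squared dual norm $O(J_\theta)$. Any $f$ supported in $[-S,S]$ has squared dual norm at most
$$C\|f\|_1^2+C\int_0^S\Big(\int_{|s'|>s}|f|\Big)^2e^{s^2/2}ds .$$
For $b_\theta$, the inner integral is $O(\min(J_\theta,e^{-s^2/2}))$, so this is $O(J_\theta)$. For $(h'')^\theta$, it is $O(e^{-S^2/2}/S)=O(J)$. Thus $\|h'\|^2\lesssim J$, and by (10) the contribution of $h'$ is $O(J)$.

We have $|h''|^\theta\le3\gamma_1+b_\theta$, and $|W_{\kappa,b}|\lesssim e^{-\kappa S^2/4}$ on $|y|>S$. By Cauchy–Schwarz, the contribution of $h''$ is $O(e^{-\kappa S^2/4}\sqrt S\,J)=O(\kappa^{-1/4}J)$.

**Reduction of $D\ge3$ to planes.** Let $\omega$ be uniform on the unit sphere of $\theta^\perp$, and let $\beta\sim\mathrm{Beta}(\frac{D-1}2,\frac D2+1)$ be independent. In rising factorials,
$$\mathbb E(\omega\cdot z)^{2i}=(z\cdot z)^i\frac{(1/2)_i}{((D-1)/2)_i},\qquad\mathbb E\beta^i=\frac{((D-1)/2)_i}{(D+1/2)_i}$$
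for complex $z\in\theta^\perp$. The ratio $(D+1/2)_i/(1/2)_i$ is a polynomial in $i$. Comparing power series gives a polynomial $Q_0$ with
$$e^{-z\cdot z/2}=\mathbb E\big[Q_0(\sqrt\beta\,\omega\cdot z)e^{-\beta(\omega\cdot z)^2/2}\big].$$

Apply this to the component of $\sqrt\kappa y-b$ in $\theta^\perp$. It writes $W_{\kappa,b}$ as an average of products of two factors. The first is $\exp(-(1-\beta)(\sqrt\kappa\,\theta\cdot y-\theta\cdot b)^2/2)$, which we absorb into $U_\theta$. The second is a bounded combination of $b$-derivatives of a window on the plane $\mathrm{span}(\theta,\omega)$, with parameter $\kappa\beta$.

Given this plane, $\theta$ is uniform in it. Apply the planar result to the marginal of $\mu$ on the plane, then average. Since $\mathbb E\beta^{-1/4}<\infty$, the lemma follows. ∎

**Lemma 6.** *For $x\in B(0,\rho)$, let $G_t^x=\int\phi_0^x(y-x)(p_t-\gamma)(y)\,dy$. Then $|G_t^x|+|\nabla_xG_t^x|\lesssim J^{1/2}$. The increment $G_{t+1}^x-G_t^x$ is $O(\hat J^{1/2})$, and its mean is $\ell_0^x\bar v+O(J)$.*

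*Proof.* Write $\phi(y)=\phi_0^x(y-x)$. With $\kappa=(e^{2s}-1)^{-1}$ and $b=\sqrt{1+\kappa}\,x$, Mehler's formula reads
$$k_s/\gamma=(1+\kappa)^{D/2}e^{-\kappa|x|^2/2}W_{\kappa,b}.$$
Split each component of $\phi$ as $\phi'+\phi''$, where $\phi''=\int_{\kappa\le4}\partial_x^\beta(k_s/\gamma)\,ds$.

The function $\phi'$ is smooth, and it and its derivatives are $O(e^{-|y|^2})$. By (6) and Lemma 1, $\|h\|_{H^{-(D+1)/2}}\lesssim J^{1/2}$. By (7), the $H^{(D+1)/2}$ norm of $\bar v$ on $B(y,1)$ is $O(e^{(|y|+2)^2/4}J^{1/2})$. Hence $\int\phi'h=O(J^{1/2})$ and $\int(\bar v\cdot\nabla\phi')h=O(J)$.

The integrand of $\phi''$ is $O((\kappa+\sqrt\kappa|y|)e^{-\kappa|y|^2/4})$. It has the form $f(\sqrt\kappa y)$, with $f$ in a bounded set of Schwartz functions. Thus $\phi$ is bounded in $C^2$.

The inequality $W_2^2(\mu^\theta,\gamma_1)\le2D_{\rm KL}(\mu^\theta\|\gamma_1)$ of Talagrand (1996) gives $|\hat h(s\theta)|\lesssim|s|J_\theta^{1/2}$. So $\int f(\sqrt\kappa y)h=O(\sqrt{\kappa J})$, and $\int\phi''h=O(J^{1/2})$. The $x$-derivatives of $\phi'$ and $\phi''$ are treated identically.

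Since $\nabla_yW_{\kappa,b}=\sqrt\kappa(b-\nabla_b)W_{\kappa,b}$, Lemma 5 gives
$$\Big|\int(\bar v\cdot\nabla\phi'')h\Big|\lesssim J\int_{\kappa\le4}\kappa^{1/4}ds\lesssim J .$$
Finally, (4) gives $\int|v|^2\mu\lesssim\hat J$. By (5) and Taylor's formula, the increment equals $\int(v\cdot\nabla\phi)\mu+O(\hat J)$. Take its mean, write $\mu=\gamma+h$, and use Lemma 4(2). ∎

### A.4 Few Epochs of Bounded Distortion Suffice

Start the clock at any deterministic depth, and choose $\delta>0$ with $\mathbb E\sum_{t\ge0}J_t\le\delta^2$. Given the past, draw $X_0\sim p_0$, and set $X_{t+1}=X_t+v_t(X_t)$. Write $\mathbb E_t$ for conditioning on $X_0$ and the rotations before step $t$.

The particle is *alive* at time $t$ if $X_0,\dots,X_t\in B(0,\rho)$ and all its earlier steps were good. While alive it follows the true flow, so its law on this event, given the rotations, is at most $p_t$. All local quantities are now evaluated at $(t,X_t)$.

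For a top level $n$, define the *budget*
$$\mathcal B_t=\mathbf 1_{\rm alive}\,\mathbb E_t\sum_{m\le n}\big((n+1)d_m+e_m\big).$$
By Lemma 3,
$$\mathbb E\sum_t\mathcal B_t\lesssim(n+1)\delta^2. \tag{11}$$

For a polynomial $w$, write $w^\circ=w-w(0)$. Let
$$w_t^m=(\ell_m^{X_t}-\ell_{m-1}^{X_t})v_t,\qquad P_t^m=(\ell_m^{X_t}v_t)^\circ .$$
Lemma 4 gives $\|P^m\|_m\lesssim L$, $\|w^m\|_m\lesssim\min(\nu_m,L)$ and $\|\bar w^m\|_m\lesssim\sigma_m$. For the last bound at $m=0$, use also (7).

The *local flow* starts at the identity and satisfies $Y_{t+1}^m=(\mathrm{id}+P_t^m)\circ Y_t^m$. An *epoch* is a time interval throughout which, with flows and sums started at its left end,
$$\max_{m\le n}\|Y_t^m-\mathrm{id}\|_m\le2\eta_0,\qquad\Big|\sum_{s<t}w_s^n(0)\Big|\le2r_n. \tag{12}$$

**Lemma 7.** *Start at a stopping time, relabel it 0, and condition on the past. Fix a finite horizon. Let $T$ be the first time $t$ at which one of the following holds.*

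- *(S1) The horizon is reached, the particle is not alive, or $\mathcal B_0+\dots+\mathcal B_t>\varepsilon_*$.*
- *(S2) One of the two quantities in (12) exceeds half its bound.*
- *(S3) $X_t$ is $m$-dense for some $m\le n$ with $\tau_m\le t$.*

*If $\varepsilon_*$ is small enough, independently of $n$ and the horizon, then $[0,T]$ is an epoch, and (S1) holds at $T$ with probability at least $1/2$.*

*Proof.* One step changes the scaled quantities in (12) by $O(\eta)$. So $[0,T]$ is an epoch, and so is any single step taken while alive. Stop all processes at $T$, and let all time sums run over $t<T$. Put
$$\delta_m=\Big(\mathbb E\sum_td_m\Big)^{1/2}+\mathbb E\sum_te_m .$$
By (S1) and Cauchy–Schwarz, $\sum_{m\le n}\delta_m\le2\sqrt{\varepsilon_*}$.

**Step 1: a norm for oscillations.** A *grid* is a deterministic division of time into consecutive windows $I=[a,b]$ of a common length. The first window may be shorter. A sum over $t\in I$ runs over $a\le t<b$. For random $x_I\ge0$, define
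$$|||x|||=\inf\Big\{\Big(\mathbb E\sum_Iy_I^2\Big)^{1/2}+\mathbb E\sum_Iz_I\ :\ x_I\le y_I+z_I,\ \ y_I,z_I\geq0\Big\}.$$
For a Hilbert-valued process $S$, let $[S]_m$ be the supremum of $|||\mathrm{osc}_IS|||$ over grids of length at least $\tau_m$.

Call adapted increments $\xi_t$ *$m$-small* if $|\xi_t|\lesssim\nu_m+e_m$ and $|\mathbb E_t\xi_t|\lesssim\sigma_m+\mathbb E_te_m$. They satisfy
$$\Big[\sum(\xi_t-\mathbb E_t\xi_t)\Big]_m\lesssim\delta_m,\qquad\Big|\Big|\Big|\mathrm{osc}_I\sum\xi_t\Big|\Big|\Big|\lesssim(\tau/\tau_m)^{1/2}\delta_m \tag{13}$$
on any grid of length $\tau\ge\tau_m$.

For the first bound, split $\xi_t$ into parts of sizes $O(\nu_m\mathbf 1_{\rm good})$ and $O(e_m)$. Use Doob's inequality on the first part and absolute values on the second. For the second bound, use also
$$\sum_{t\in I}\sigma_m\le(\tau/\tau_m)^{1/2}\Big(\sum_{t\in I}\tau_m\sigma_m^2\mathbf 1_{\rm sparse}\Big)^{1/2}+\sum_{t\in I}e_m .$$

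**Step 2: factoring the flow.** Put $Y^{-1}=\mathrm{id}$ for level $-1$, and define
$$\Theta^m=(Y^{m-1})^{-1}\circ Y^m,\qquad S_t^m=\Big(\Theta_t^m,\ r_m^{-1}\sum_{s<t}w_s^m(0)\Big),\qquad\mathcal N=\sum_{m\le n}[S^m]_m<\infty .$$
The map $Y^{m-1}$ is close to the identity on a ball of twice the radius used for $Y^m$. So Cauchy's estimates control all its derivatives, and those of its inverse, on the smaller ball.

From $Y_{t+1}^{m-1}\circ\Theta_{t+1}^m=Y_{t+1}^{m-1}\circ\Theta_t^m+(w_t^m)^\circ\circ Y_t^m$, we obtain
$$S_{t+1}^m-S_t^m=F_t^mw_t^m+O(L^2),\qquad F_t^mw=\Big(\big[\nabla Y_t^{m-1}(\Theta_t^m)\big]^{-1}w^\circ(Y_t^m),\ \frac{w(0)}{r_m}\Big). \tag{14}$$
In particular, the increments of $S^m$ are $m$-small.

Fix $m$. By averaging over the $\tau_m$ possible offsets, choose a grid of length $\tau_m$ such that, over its points $t\in[\tau_m,T)$,
$$|||s_m(t)|||\lesssim\delta_m. \tag{15}$$
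This is possible because these times are $m$-sparse and $s_m\le g_m+\tau_mb_m$.

For a window $I=[a,b]$, put $Z_t^j=Y_t^j\circ(Y_a^j)^{-1}$ and
$$\omega_I=\max_{a\le t\le b}\Big(|X_t-X_a|+\max_{j\le m}\|Y_t^j-Y_a^j\|_j\Big)\lesssim1 .$$
Then $\|F_t^j-F_a^j\|\lesssim\omega_I$ for $j\le m$.

On the complex ball of radius $3r_j$, the Schwarz lemma gives $|Z_t^j(z)-Z_t^{j-1}(z)|\lesssim|z|\,\|\Theta_t^j-\Theta_a^j\|_j$. For $i\le m$, write
$$Y_t^i-Y_a^i=\big(Y_t^{i-1}\circ\Theta_t^i-Y_t^{i-1}\circ\Theta_a^i\big)+\sum_{j<i}(Z_t^j-Z_t^{j-1})\circ Y_a^i .$$
This gives $\|Y_t^i-Y_a^i\|_i\lesssim\sum_{j\le i}\|\Theta_t^j-\Theta_a^j\|_j$, with a constant independent of $i$.

Also, $X_{t+1}-X_t-\sum_{j\le m}w_t^j(0)$ is $m$-small. Hence $|||\omega_I|||\lesssim\mathcal N+\delta_m$. Since $\omega_I$ is bounded, $(\mathbb E\sum_I\omega_I^2)^{1/2}\lesssim1+\mathcal N$.

For $j\le m$, it follows that
$$\mathbb E\sum_I\Big[\omega_I\sum_{t\in I}\sigma_j+\omega_I\|S_b^j-S_a^j\|+\Big\|\sum_{t\in I}(F_t^j-F_a^j)w_t^j\Big\|\Big]\lesssim(1+\mathcal N)\Big(\frac{\tau_m}{\tau_j}\Big)^{1/2}\delta_j. \tag{16}$$
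Here we used Cauchy–Schwarz and Step 1. For the centered good part of the last sum, we used in each window the martingale inequality $\mathbb E|\sum\xi_t|\le3\,\mathbb E(\sum\mathbb E_t|\xi_t|^2)^{1/2}$.

**Step 3: transporting a test function.** Let $m\ge1$, and let $I=[a,b]$ satisfy $\tau_m\le a<T$. Put
$$\tilde\phi_t=\phi_m^{X_a}\circ(Z_t^{m-1})^{-1},\qquad U_t=\int\tilde\phi_t(z)\,p_t(X_t+z)\,dz .$$
The function $\tilde\phi_t$, extended by zero, is supported in $B(0,3r_m)$. In every scaled $C^k$ norm, it is within $O(\omega_I)$ of $\phi_m^{X_t}$ for $t<T$.

Let $R_t(z)=v_t(X_t+z)-v_t(X_t)-P_t^{m-1}(z)$. This expression vanishes when $v_t$ is replaced by an element of $\mathcal P$. So the scaled sup norms of $R_t$ and $\bar R_t$ are $O(\nu_m)$ and $O(\sigma_m)$, and the scaled $H^\alpha$ norm of $\bar R_t$ is $O(\tilde\sigma_m)$.

We have $\tilde\phi_{t+1}(z+P_t^{m-1}(z))=\tilde\phi_t(z)$. By (5), Taylor's formula and sparseness,
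$$U_{t+1}-U_t=\int\nabla\tilde\phi_t\,R_t\;p_t(X_t+z)\,dz+O(e_m). \tag{17}$$
These increments are $m$-small.

Take $\mathbb E_t$, and split $p_t=\gamma+(h-\lambda)+\lambda$. The last two parts contribute $O(\mathbb E_te_m)$. In the first part, replace $\tilde\phi_t$ by $\phi_m^{X_t}$, and apply Lemma 4(2) to the gradient field $\bar R_t$. We find
$$\mathbb E_t(U_{t+1}-U_t)=\bar w_t^m+O(\omega_I\sigma_m+\mathbb E_te_m). \tag{18}$$

Let $G_t=\int\phi_m^{X_t}(z)(p_t-\gamma)(X_t+z)dz$, so that $\|G_t\|_m\lesssim s_m(t)$. If $b<T$, then
$$U_a=G_a,\qquad U_b=G_b+c_I+O(\omega_Is_m(b)),\qquad c_I=\int\tilde\phi_b(z)\gamma(X_b+z)\,dz. \tag{19}$$

For $m=0$, windows have length one. Take $U_t=G_t^{X_a}$ from Lemma 6. Its increments are $0$-small, and (18) and (19) hold with $c_I=0$.

**Step 4: bounding $c_I$.** Let $m\geq1$ and $b<T$. Put
$$A^j(z)=\frac{\gamma(X_b+Z_b^j(z))}{\gamma(X_a+z)}\det\nabla Z_b^j(z).$$
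By a change of variables, $c_I$ is the integral of $A^{m-1}$ against $\phi_m^{X_a}(z)\gamma(X_a+z)dz$. This functional annihilates polynomials of degree at most $K+1$. If $j<m$, its value on a function that is holomorphic and bounded by 1 on the complex ball of radius $2r_j$ is therefore $O(2^{-(K+1)(m-j)})$.

Write $A^{m-1}=A^{-1}+\sum_{0\le j<m}(A^j-A^{j-1})$. The level $-1$ term is affine up to $O(|X_b-X_a|^2)$, and $\mathbb E\sum_I|X_b-X_a|^2\le\tau_m\delta_0^2$.

For the other terms, let $Q=Z_b^j-Z_b^{j-1}$. On the complex ball of radius $2r_j$,
$$A^j-A^{j-1}=\mathrm{div}\,Q-(X_a+z)\cdot Q+O(\omega_I\|S_b^j-S_a^j\|).$$
We have $Q=(Y_b^{j-1}\circ\Theta_b^j-Y_b^{j-1}\circ\Theta_a^j)\circ(Y_a^j)^{-1}$. Linearize this at time $a$ and insert (14). On the ball of radius $3r_j$, we get
$$Q=\sum_{t\in I}(w_t^j)^\circ+r_j\,O\Big(\omega_I\|S_b^j-S_a^j\|+\Big\|\sum_{t\in I}(F_t^j-F_a^j)w_t^j\Big\|+\sum_{t\in I}L^2\Big).$$
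The first sum contributes a polynomial of degree at most $K+1$, which is annihilated. Since $K+1>(D-1)+1$, (16) yields
$$\mathbb E\sum_I\|c_I\|_m\lesssim(1+\mathcal N)\sum_{j<m}2^{j-m}\delta_j. \tag{20}$$

**Step 5: closing the estimate.** On windows with $a\ge\tau_m$, let $M$ be the martingale obtained by centering the increments $F_a^m(w_t^m-U_{t+1}+U_t)$. Then $[M]_m\lesssim\delta_m$. If also $b<T$, equations (14), (18) and (19) give
$$S_b^m-S_a^m=F_b^mG_b-F_a^mG_a+M_b-M_a+\mathrm{err}_I .$$
By (15), (16) and (20),
$$\mathbb E\sum_I\|\mathrm{err}_I\|\lesssim(1+\mathcal N)\sum_{j\le m}2^{j-m}\delta_j .$$

Between any two times, the terms $F^mG$ telescope over the complete windows. A bounded number of windows remain: those at the two ends, those starting before $\tau_m$, and the one reaching $T$. We bound these by (13), and the two boundary terms by (15). Each window meets at most three windows of any grid of length at least $\tau_m$. Therefore
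$$[S^m]_m\lesssim(1+\mathcal N)\sum_{j\le m}2^{j-m}\delta_j .$$
Summing over $m$ gives $\mathcal N\lesssim\sqrt{\varepsilon_*}(1+\mathcal N)$, and hence $\mathcal N\lesssim\sqrt{\varepsilon_*}$. Apply this to the grid with one window. By Step 2 and Markov's inequality, (S2) has probability $O(\sqrt{\varepsilon_*})$.

Now suppose that (S3) holds at level $m$. Then $m\ge4$. Put $j=m-3$. The time $T$ lies in a window $[a,b]$ of the level $j$ grid with $\tau_j\le a<T\le b$.

Repeat (17) at level $j$ with the test function $r_j^{-D}\chi(z/r_j)$. Here $0\le\chi\le1$ is smooth, equals 1 on $B(0,3/2)$, and is supported in $B(0,2)$. The increments are again $j$-small, and
$$(100/8)^D<U_T\le4^D+Cs_j(a)+\mathrm{osc}_IU .$$
By (13) and (15), this has probability $O(\delta_j)$. So (S3) also has probability $O(\sqrt{\varepsilon_*})$. ∎

**Lemma 8.** *Let $I$ be a finite deterministic time interval, and let $\mathcal B(I)=\sum_{t\in I}\mathcal B_t$. The steps in $I$ taken while alive can be divided by stopping times into $N$ epochs, where*
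$$\mathbb E\big(N-8\mathcal B(I)/\varepsilon_*\big)_+\le12 .$$
*The particle stays alive forever with probability at least $1-C_0/\rho-C\delta^2$, where $C_0$ does not depend on $\rho$.*

*Proof.* Apply Lemma 7 repeatedly. Whenever the budget causes the stop, make the next step an epoch of its own. Let $A$ be the number of attempts, and let $A'$ be the number that end with (S1). Then $N\le2A$ and $A'\le1+\mathcal B(I)/\varepsilon_*$.

Since $e^{1/2}(1+e^{-2})/2<1$, a supermartingale argument gives $\mathbb Ee^{(A-4A')/2}\le1$. Hence $\mathbb E(A-4A')_+\le2$, which proves the first claim.

By Lemma 4(1), $v_t(X_t)=\sum_{n\ge0}w_t^n(0)$. Apply the first claim separately for each top level $n$, and use (11) and (12). Up to and including the time of death,
$$\mathbb E\sup_t|X_t-X_0|\le\sum_n2r_n\big(12+C(n+1)\delta^2\big)\le48+C\delta^2 .$$
The second moment of $X_0$ is bounded in terms of $\sup_tH_t$ and $D$. By Lemma 1, a bad step occurs while alive with probability $O(\delta^2)$. Markov's inequality finishes the proof. ∎

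### A.5 Iterative Gaussianization Recovers the Density

**Theorem 1.** *Under (2), if $D_{\rm KL}(p\|\gamma)<\infty$, then $\sum_{t\le N}t^{-1}\mathbb E\|q_t-p\|_1=o(\log N)$.*

*Proof.* We construct a function $e^{F_T}$ that is close to $p_T$ in $L^1$ and nearly constant on small balls around most particles. The marginal losses control averages of $p_T-\gamma$ on balls of this size.

Shifting time does not affect logarithmic averages. By (3), we may therefore start the clock where $\delta$ is as small as we wish. Choose a Lipschitz function $F_0$ such that $e^{F_0}$ is a probability density and $\mathbb E\|e^{F_0}-p_0\|_1\le\delta$. To do so, convolve $p_0$ with a kernel proportional to $e^{-M|y|}$, for a large deterministic $M$. Then $F_0$ is $M$-Lipschitz.

**Step 1: blocks.** Fix a large even integer $k_0$, and then a much larger top level $n$. Let $n/2<j\le n$ and $\tau_{j-k_0-1}<T\le\tau_{j-k_0}$, and put $r=r_j$. For $k=k_0,2k_0,4k_0,\dots$ with $k\le j$, define
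$$I_k=[\tau_{j-2k},\tau_{j-k})\cap[0,T),$$
where $\tau_i$ is read as 0 for $i<0$. These blocks partition $[0,T)$. In the block $I_k$ we work at level $m=j-k/2$, and use its $N_k$ epochs from Lemma 8.

Put $\beta_t=\mathcal B_t+\sum_{i=m}^j\sigma_i$. Since $\sigma_i\le\tau_i\sigma_i^2+1/\tau_i$, while the particle is alive we have
$$\sum_{t\in I_k}\beta_t\lesssim1+\mathcal B(I_k).$$

Let $c>0$ be a small constant. Let $\pi_j$ be the probability that, for some $k$, the budget of $[\tau_{j-2k},\tau_j)$ exceeds $c\varepsilon_*k/20$. Apply the weak Hardy–Littlewood inequality on $\mathbb Z$ to the budgets of the intervals $[\tau_{i-1},\tau_i)$. Together with (11), it gives
$$\frac1n\sum_{n/2<j\le n}\pi_j\lesssim\delta^2. \tag{21}$$
By Lemma 8 and $\sum_k1/k\le2/k_0$, the particle is alive at $T$ and
$$N_k+\mathcal B(I_k)\le ck\quad\text{for all }k, \tag{22}$$
except with probability $C_0/\rho+\pi_j+C(\delta^2+1/k_0)$.

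**Step 2: a density with only the coarse Jacobian.** Let $\vartheta\in C_c^\infty(B(0,1))$ reproduce polynomials of degree at most $K$ under convolution, and let $\vartheta_m$ be its rescaling to radius $r_m$. Let $\mathrm{Jac}_t=\prod_i(1+u'_{\theta_i})$ be the Jacobian of $\mathrm{id}+v_t$. Choose $C_1$ such that $\mathbb E_t\mathrm{Jac}_t\le1+\mathrm{div}\,\bar v_t+C_1V$. Put
$$c_t=\vartheta_m*(\mathrm{div}\,\bar v_t+C_1V),\qquad f_t=|\mathrm{div}\,\bar v_t-\vartheta_m*\mathrm{div}\,\bar v_t|+|V-\vartheta_m*V| .$$
By (7) with $k=0$, the $L^1$ norm of $f_t$ on $B(0,\rho+3)$ is $O((J_t/\tau_m)^{1/2})$. With this norm,
$$\mathbb E\sum_{t\in I_k}\|f_t\|_1\lesssim\delta\,(\tau_{j-k}/\tau_m)^{1/2}\le\delta\,2^{-k/4}. \tag{23}$$
For $|z|\le2r_m$, Lemma 4 gives
$$c_t(X_t+z)-\mathrm{div}\,\bar P_t^m(z)=O(\sigma_m+V_m), \tag{24}$$
and the gradient of this difference is $O((\sigma_m+V_m)/r_m)$.

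For $t\in I_k$, define
$$F_{t+1}(y+v_t(y))=\begin{cases}F_t(y)-c_t(y)&\text{if }|y|\le\rho+3\text{ and }F_t(y)\le k/50,\\-\infty&\text{otherwise.}\end{cases}$$
Since $e^{-c_t}\mathbb E_t\mathrm{Jac}_t\le1+Cf_t$, a change of variables and (23) give
$$\mathbb E\int e^{F_T}\le1+C\delta\sum_ke^{k/50}2^{-k/4}\le1+C\delta. \tag{25}$$

**Step 3: comparison along the particle.** Let $\Lambda_t=\log p_t(X_t)$ and $\tilde\Lambda_t=F_0(X_0)-\sum_{s<t}c_s(X_s)$. At a good step, $\Lambda_{t+1}-\Lambda_t=-\log\mathrm{Jac}_t(X_t)$ almost surely.

Consider the martingales with increments $\mathrm{div}(v_t-\bar v_t)(X_t)$ and $\mathrm{div}(P_t^m-\bar P_t^m)(0)$, stopped at death. By (4), their second moments are $O(\delta^2)$. The time sums of $L^2$, $V$ and $\sum_i(u'_{\theta_i})^2$ have means $O(\delta^2)$. By (23),
$$\mathbb E\sum_k\sum_{t\in I_k}f_t(X_t)\mathbf 1\{\text{alive},\ \Lambda_t\le k/50\}\lesssim\delta .$$
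Outside an event of probability $O(\sqrt\delta)$, all these quantities, and $|\Lambda_0-\tilde\Lambda_0|$, stay below $\sqrt\delta$. The bound on $H_T$ also gives $\Lambda_T\le k_0/200$, except with probability $O(1/k_0)$.

Let $\mathcal G$ be the intersection of these events with the event of Step 1. Within an epoch, the terms $\log\det(I+\nabla P_t^m(0))$ sum to $\log\det\nabla Y^m(0)=O(1)$. So on $\mathcal G$, (22) and (24) give
$$|\tilde\Lambda_t-\tilde\Lambda_T|\le C(ck+\log k)\le k/100$$
for $t$ in $I_k$ or at its right end, provided $c$ is small and $k_0$ is large.

We claim that $\Lambda_t\le k/50$ for all $t\in I_k$, and argue backward in time. If the claim holds at all later times, then the later terms $f_s(X_s)$ sum to at most $\sqrt\delta$. Hence $\Lambda_{t+1}\le\Lambda_T+k/100+C\sqrt\delta$. Since $\Lambda_t\le\Lambda_{t+1}+1$, we get $\Lambda_t\le3k/200+2$, which proves the claim. On $\mathcal G$ we therefore have
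$$|\Lambda_t-\tilde\Lambda_t|\lesssim\sqrt\delta\ \ (t\le T),\qquad\max(\Lambda_t,\tilde\Lambda_t)\le k/50-1\ \ (t\in I_k). \tag{26}$$
In particular, $F_t(X_t)=\tilde\Lambda_t$.

**Step 4: $F_T$ is nearly constant on $B(X_T,r)$.** Take a smooth $\Xi:\mathbb R\to[0,1]$ with $\Xi(s)\asymp\min(s^2,1)$ and $\Xi(s)=1$ for $|s|\ge1/2$. Set $\Xi(-\infty)=1$. With $\Omega(z)=r^{-D}(1+|z/r|^2)^{-(D+2)/2}$, define
$$\mathcal I_t^\circ=\int\Omega(z)\,\Xi\big(F_t(X_t+z)-F_t(X_t)\big)\,dz .$$
We set all functionals to zero from the first time that the particle dies, the running counts violate (22), or the second bound in (26) fails. This is a stopping time, and it does not occur on $\mathcal G$.

Inside an epoch, write $Y=Y^m$ and $P=P^m$. Put $l_t(\zeta)=\log\det\nabla Y_t(\zeta)-\log\det\nabla Y_t(0)$, which is $O(\eta_0|\zeta|/r_m)$. Define
$$\mathcal E_t(\zeta)=F_t(X_t+Y_t(\zeta))-F_t(X_t)+l_t(\zeta),\qquad\mathcal I_t=\int\Omega(\zeta)\chi(\zeta/r_m)\,\Xi(\mathcal E_t(\zeta))\,d\zeta ,$$
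where $0\le\chi\le1$ is smooth, equals 1 on $B(0,1/2)$, and is supported in $B(0,1)$. By (12),
$$\mathcal I_t\le\mathcal I_t^\circ\ \text{ at the start of the epoch},\qquad\mathcal I_t^\circ\lesssim\mathcal I_t+r/r_m\ \text{ at its end}. \tag{27}$$

Consider one step. Put $z=Y_t(\zeta)$, $y=X_t+z$ and $\varrho=|\zeta|+r$. Let $\zeta'$ solve
$$Y_{t+1}(\zeta')=Y_{t+1}(\zeta)+R(z),\qquad R(z)=v_t(y)-v_t(X_t)-P_t(z).$$
Thus $\zeta'$ is the new coordinate of $y+v_t(y)$, and $|R(z)|\lesssim\varrho L$.

Choose $i\in[m,j]$ with $r_i\asymp\varrho$ and $|z|\le2r_i$. Writing $\bar v-\ell_m\bar v=(\bar v-\ell_i\bar v)+\sum_{m<i'\le i}\bar w^{i'}$ shows that $|\bar R(z)|\lesssim\varrho\beta_t$. Since $\zeta'-\zeta=[\nabla Y_t(\zeta)]^{-1}R(z)+O(\varrho L^2)$,
$$\frac{|\mathbb E_t(\zeta'-\zeta)|}\varrho+\frac{\mathbb E_t|\zeta'-\zeta|^2}{\varrho^2}\lesssim\beta_t. \tag{28}$$

If $F_t(y)=-\infty$ or $F_t(y)>k/50$, then $\Xi=1$ both before and after the step, by (26). Set $\Delta=0$ in this case. Otherwise, $\Delta=\mathcal E_{t+1}(\zeta')-\mathcal E_t(\zeta)$ equals
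$$c_t(X_t)-c_t(y)+\log\frac{\det(I+\nabla P_t(z))}{\det(I+\nabla P_t(0))}+l_{t+1}(\zeta')-l_{t+1}(\zeta).$$
By (28) and the gradient bound in (24),
$$|\mathbb E_t\Delta|\lesssim(\varrho/r_m)\beta_t,\qquad\mathbb E_t\Delta^2\lesssim(\varrho/r_m)^2\beta_t .$$
The Jacobian of $\zeta\mapsto\zeta'$ is
$$\mathcal J=\frac{\mathrm{Jac}_t(y)}{\det(I+\nabla P_t(z))}\,e^{l_{t+1}(\zeta)-l_{t+1}(\zeta')}.$$
Both $V(y)$ and $|\mathrm{div}\,\bar v_t(y)-\mathrm{div}\,\bar P_t(z)|$ are $O(\beta_t+f_t(y))$. Hence
$$|\mathbb E_t\mathcal J-1|+\mathbb E_t(\mathcal J-1)^2\lesssim\beta_t+f_t(y).$$

Change variables from $\zeta'$ to $\zeta$ in $\mathcal I_{t+1}$, and expand to second order. A derivative of $\Omega$ costs a factor $O(1/\varrho)$. The cutoff varies only where $\varrho\asymp r_m$. Since $\int\Omega\varrho\lesssim r$ and $r/r_m=2^{-k/2}$, we obtain
$$\mathbb E_t\mathcal I_{t+1}\le(1+C\beta_t)\mathcal I_t+C2^{-k/2}\beta_t+C\int_{|z|\le2r_m}\Omega(z)f_t(X_t+z)\,dz. \tag{29}$$
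Before the stopping time, $p_t(X_t)\le e^{k/50}$. By (23), the expected sum of the last term over $I_k$ is therefore $O(e^{k/50}2^{-k/4})$.

Divide $\mathcal I_t$ by the running product of the factors in (27) and (29), and take expectations. Over the block, this product is at most $e^{C(ck+1)}\le e^{k/50}$. So the mean $x_k$ of $\mathcal I^\circ$ at the end of $I_k$ satisfies
$$x_k\le e^{k/50}\big(x_{2k}+Ce^{k/50}2^{-k/4}\big).$$
For the earliest block, $x_{2k}$ stands for $\mathbb E\mathcal I_0^\circ\lesssim Mr$. Iterating gives
$$\mathbb E[\mathcal I_T^\circ\mathbf 1_{\mathcal G}]\lesssim\sum_ke^{3k/50}2^{-k/4}+Me^{j/25}2^{-j}\lesssim e^{-k_0/10}+M2^{-j/2}. \tag{30}$$

**Step 5: conclusion.** For a function $f\ge0$ determined by the rotations, $\int(p_T-f)_+$ is the mean of $(1-f/p_T)_+$ under $p_T$. On $\mathcal G$ the particle follows the true flow. Thus (26) gives $\mathbb E\int(p_T-e^{F_T})_+\le\mathbb P(\mathcal G^c)+C\sqrt\delta$. With (25), we get
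$$\mathbb E\|p_T-e^{F_T}\|_1\le2\,\mathbb P(\mathcal G^c)+C\sqrt\delta .$$
Let $\chi_r$ be a fixed smooth probability density on the unit ball, rescaled to radius $r$. On $\mathcal G$,
$$(\chi_r*e^{F_T})(X_T)\ge p_T(X_T)\big(1-C\sqrt\delta-C\sqrt{\mathcal I_T^\circ}\big).$$
By Lemma 2,
$$\|\chi_r*p_T-\gamma\|_{L^1(B(0,\rho))}\lesssim(\tau_jJ_T)^{1/2}+\tau_jJ_T+r .$$
The expected mass of $p_T$ outside $B(0,\rho)$ is at most $\mathbb P(\mathcal G^c)$. Combining these bounds,
$$\tfrac12\mathbb E\|p_T-\gamma\|_1\le4\,\mathbb P(\mathcal G^c)+C\Big(\sqrt\delta+\mathbb E[\mathcal I_T^\circ\mathbf 1_{\mathcal G}]^{1/2}+(\tau_j\mathbb EJ_T)^{1/2}+\tau_j\mathbb EJ_T+r\Big).$$

Average over $T\in(\tau_{j-k_0-1},\tau_{j-k_0}]$ with weights proportional to $1/T$. The average of $\tau_j\mathbb EJ_T$ is $O(\tau_{k_0}\delta^2)$. Next average over $n/2<j\le n$, and use (21) and (30). The upper limit as $n\to\infty$ is at most
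$$4C_0/\rho+C\big(1/k_0+\sqrt\delta+\tau_{k_0}\delta\big).$$

This upper limit does not depend on $k_0$, on $\rho$, or on the starting time. Let $\delta\to0$, then $k_0\to\infty$, then $\rho\to\infty$. We find that the logarithmic average of $\mathbb E\|p_T-\gamma\|_1$ over $\sqrt N<T\le N$ tends to zero. Summing over the ranges ending at $N,N^{1/2},N^{1/4},\dots$ and using (1) proves the theorem. ∎

*Proof of Corollary 1.* By Theorem 1, each set $\{t:\mathbb E\|q_t-p\|_1>1/i\}$ has logarithmic density zero. A diagonal argument produces $\mathcal T$, and Fatou's lemma gives the almost sure statement. The claim about the mixture of $q_1,\dots,q_N$ follows from convexity of the norm.

For (2), fix $a\in(0,1)$ and draw $X\sim p$ independently of the rotations. Along $\mathcal T$, we have $q_t(X)/p(X)\to1$ in probability. Moreover,
$$\log\frac p{(1-a)q_t+a\gamma}\le\log^+\frac p\gamma+\log\frac1a,$$
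and the right side is integrable under $p$. By the reverse Fatou lemma, the upper limit of the expected KL divergence along $\mathcal T$ is at most $-\log(1-a)$. The same argument is uniform over mixing weights in compact subintervals of $(0,a]$. So the weight may tend to zero slowly. ∎
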